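\documentclass{article}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Modes}{\mathcal{B}}
\newenvironment{pf}{\noindent\textbf{Proof}.}{\hfill$\Box$\medskip}

\begin{document}

\title{Approximating Optimal Coarse Correlated Equilibria\\ in Succinct Sequential Games with Observed Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the cost of computing an optimal normal-form coarse correlated equilibrium (NFCCE) depends on the size of the game tree.
Celli, Coniglio, and Gatti proved that time polynomial in the tree suffices for two players without chance.
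We show that, up to an additive error, the tree need not be built.
Our input is an acyclic graph of stage games with rewards in $[-1,1]$, in which the outcome of each stage is publicly observed. Its tree can be exponentially larger.
In time polynomial in the input and in $1/\epsilon$, we compute an $\epsilon$-NFCCE whose welfare is at least that of the best NFCCE minus $\epsilon$.
This holds for two players without private types when the stages have no chance, have public chance, or are triangle-free.
It also holds for any fixed number of players and private types when the stages have simultaneous moves.
The exact problem is $\#\mathsf{P}$-hard, even for two players without chance.
For explicit two-player trees with public chance, we give an exact linear program of linear size.
\end{abstract}

\section{Introduction}

A mediator can raise the welfare of self-interested players by correlating their choices~\citep{aumann}.
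In a \emph{coarse} correlated equilibrium~\citep{moulin}, each player decides whether to obey the mediator before seeing any advice.
The sequential version, the \emph{normal-form coarse correlated equilibrium} (NFCCE), needs only one message per player, sent before play begins.

\citet{ccg} proved that a welfare-maximizing NFCCE of a two-player game without chance can be found in time polynomial in the game tree.
\citet{fbs} replaced their ellipsoid algorithm with a linear program (LP) over the correlation plans of \citet{vsf}, which can have quadratically many variables.
\citet{fs} extended this LP to \emph{triangle-free} games, which include two-player games with public chance.
\citet{zfcs} handled any number of players, in time polynomial in the tree and exponential in a parameter of the information structure.
For unrestricted trees, the decision problem is \textsf{NP}-complete~\citep{ccg,cheval}.

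All these algorithms start from the full tree.
Yet long interactions, such as repeated games and Markov games, are described by a small graph of stages whose tree grows exponentially with the horizon.
For such games, the recursion on payoff sets of \citet{aps} has led to approximation algorithms for optimal equilibria in which advice is revealed \emph{stage by stage}~\citep{murray,macdermed,zcc,gan}.
\citet{markov} recently studied the computation of normal-form correlated equilibria in Markov games.
The best equilibrium of that kind can be arbitrarily worse than the best NFCCE~\citep{ccg}.

Coarse deviations raise a specific difficulty.
A player who refuses the mediator never learns what she was supposed to do, so she does not know whether her refusal has been noticed.
Her continuation payoff depends on a belief that changes along the history, and it cannot be replaced by a fixed punishment value.
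To our knowledge, no algorithm polynomial in the size of the graph was known for approximating an optimal NFCCE, even for two players without chance.

\subsection{Original Contributions}

We improve the dependence on the tree size in the theorem of \citet{ccg}, in two ways.

First, for explicit two-player trees with public chance, we give an exact LP with a \emph{linear} number of nonzero coefficients (Theorem~\ref{th:tree}).

Second, and mainly, we remove the dependence on the tree at the price of an additive error $\epsilon$ in the incentives and in the welfare (Theorem~\ref{th:main}).
We consider acyclic graphs of stages with bounded rewards and publicly observed stage outcomes.
The running time is polynomial in the size of the graph and in $1/\epsilon$ in two cases:
two players without private types, with public-chance or triangle-free stages;
and a fixed number of players and private types, with simultaneous-move stages.
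The mediator still sends a single message, of polynomial length.

The second result is approximate, so it does not subsume the exact algorithms for trees.
We prove that this loss is unavoidable: exponentially small error is $\#\mathsf{P}$-hard to achieve, already for two players without chance (Theorem~\ref{th:sharp}).
Inverse-polynomial error is \textsf{NP}-hard to achieve if the number of players or of types is unbounded (Theorem~\ref{th:np}).

Several ingredients come from earlier work.
Propagating approximate payoff sets is the method of the papers on stochastic games cited above.
Our \emph{modes} are a form of the mediator's beliefs of \citet{zfcs}, and keeping one payoff bound per type is classical~\citep{am}.
Rounding masses on a geometric grid is close in spirit to the discretization of likelihood ratios by \citet{feng}.
What we add is a recursion for coarse deviations whose dimension does not depend on the horizon, and a measure of error that accumulates additively along it.

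\section{Preliminaries}

This section fixes the notation and states the known results that we use.
All numerical inputs are rational.

\subsection{Game Representations}

We consider finite game trees with perfect recall and players $1,\dots,n$.
The set of leaves is $L$, and $\chi(x,a)$ is the child of node $x$ under action $a$.
The product of the chance probabilities on the path to $\ell\in L$ is $\pi(\ell)$.
A \emph{plan} $p_i$ selects an action at every information set of player $i$.
It \emph{plays to} a node if it selects all of her actions on the path to that node.

Let $Q_i$ be the set of sequences of player $i$, with empty sequence $q_\emptyset$.
We write $ha$ for the sequence ending with action $a$ at information set $h$, and $q_i^\ell$ for her sequence at $\ell$.
The vector $r_{p_i}\in\{0,1\}^{Q_i}$ marks the sequences whose actions are all selected by $p_i$.
The convex hull of these vectors is $\{r_i\ge0: F_ir_i=f_i\}$~\citep{vs}.
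Here the equations say that $r_i(q_\emptyset)=1$, and that $\sum_a r_i(ha)=r_i(q)$ when $q$ is the sequence leading to $h$.
By LP duality, for every vector $b$ and number $\lambda$,
\begin{equation}\label{eq:dual}
\max_{p_i} b^\tr r_{p_i}\le\lambda
\iff
\exists v:\ F_i^\tr v\ge b,\quad f_i^\tr v\le\lambda .
\end{equation}
A rational point of a polytope given by linear inequalities can be written, in polynomial time, as a convex combination of vertices~\citep{gls}.
We call this \emph{decomposing} the point.

A tree has \emph{public chance} if no information set of a player contains two nodes whose last common ancestor is a chance node.
This holds when the players observe all chance moves, and in particular when there are none.

In a two-player tree, information sets of different players are \emph{connected} if some path from the root meets both.
The tree is \emph{triangle-free} if there are no $h_1\ne h_1'$ of Player~1 with a common preceding sequence, and $h_2\ne h_2'$ of Player~2 with a common preceding sequence, such that $(h_1,h_2)$, $(h_1',h_2')$, and $(h_1,h_2')$ are all connected.
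A pair $(q_1,q_2)$ is \emph{relevant} if one sequence is empty or their last information sets are connected.
\citet[Theorem~5]{fs} prove that, in a triangle-free tree, the convex hull of the vectors $(r_{p_1}(q_1)r_{p_2}(q_2))_{(q_1,q_2)\text{ relevant}}$ is described by an explicit linear system of polynomial size.

Our succinct representation is the following.

\begin{definition}
A \emph{folded game} $\Gamma$ consists of:
\begin{itemize}
\item finite type sets $\Theta_1,\dots,\Theta_n$ and a prior $\omega$ on their product;
\item a finite set of states with an initial state $s_0$, and for each state $s$ a game tree, its \emph{stage}, with leaves $L_s$;
\item for each $\ell\in L_s$, a successor $s(\ell)$, which is a state or the end symbol $\bot$, and rewards $u_k(\ell,\theta)\in[-1,1]$ for $k=0,\dots,n$ and each type profile $\theta$.
\end{itemize}
The successor graph is acyclic, and every state is reachable from $s_0$.
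\end{definition}

Chance first draws $\theta\sim\omega$ and tells each player her own type.
The stages are then played in turn, starting at $s_0$.
When a stage ends, every player observes its leaf $\ell$ and play moves to $s(\ell)$.
The rewards are not observed.
Player $i$ earns the sum of the rewards $u_i$, and the mediator's objective is the sum of the rewards $u_0$.

We write $|\Gamma|$ for the input length, $T$ for the largest number of stages in a play, and $\Lambda$ for the largest number of leaves in a stage.
The tree of $\Gamma$ can have $\Lambda^T$ leaves per type profile.
We study two classes of folded games:
\begin{enumerate}
\item[(A)] There are two players, each with one type. Every stage has public chance or is triangle-free.
\item[(B)] In every stage, each player has at most one information set.
\end{enumerate}
After scaling the payoffs, the games in the theorem of \citet{ccg} are one-state members of class~(A).
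Class~(B) contains finite-horizon Markov games with observed actions, with one state per time step and position.
It also contains finitely repeated games with incomplete information and observed actions.

\subsection{Coarse Correlation}

\begin{definition}
A distribution $\sigma$ over profiles of plans is a \emph{$\kappa$-NFCCE} if no player gains more than $\kappa$ in expectation by using a fixed plan while the others follow a profile drawn from $\sigma$.
An \emph{NFCCE} is a $0$-NFCCE.
\end{definition}

The \emph{value} of $\sigma$ is its expected objective, and $\OPT_\kappa$ is the largest value of a $\kappa$-NFCCE.
We allow $\kappa<0$.
An NFCCE always exists, because a Nash equilibrium is one.
To maximize social welfare, take $u_0=\frac1n\sum_{i=1}^n u_i$ and divide the error tolerance by $n$.

\section{Complexity of an Optimal NFCCE in Game Trees}

We begin with an explicit two-player tree.
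The incentive constraints depend only on the outcome distribution and on the two marginal strategies.
The next lemma links these objects by one inequality per sequence.
For a profile $p=(p_1,p_2)$, let $\psi_p(x)=1$ if both plans play to node $x$, and let $\psi_p(x)=0$ otherwise.

\begin{lemma}\label{lem:linear}
In a two-player tree with public chance, the convex hull of the vectors $(\psi_p,r_{p_1},r_{p_2})$ is the set of nonnegative $(\psi,r_1,r_2)$ such that $\psi(\mathrm{root})=1$ and
\begin{align}
&\psi(\chi(x,a))=\psi(x) &&\text{for chance nodes $x$ and all $a$},\label{eq:c1}\\
&\textstyle\sum_a\psi(\chi(x,a))=\psi(x) &&\text{for player nodes $x$},\label{eq:c2}\\
&F_ir_i=f_i &&\text{for } i=1,2,\label{eq:c3}\\
&\textstyle r_i(ha)\ge\sum_{x\in h}\psi(\chi(x,a)) &&\text{for } i=1,2,\ ha\in Q_i.\label{eq:c4}
\end{align}
\end{lemma}

\begin{pf}
The support of a $0/1$ solution of \eqref{eq:c1}--\eqref{eq:c2} is a subtree that branches only at chance nodes.
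By perfect recall and public chance, it has at most one node in each information set.
Hence every $(\psi_p,r_{p_1},r_{p_2})$ satisfies \eqref{eq:c4}, and it clearly satisfies the other constraints.

For the converse, it suffices to show that every linear function $b_0^\tr\psi+b_1^\tr r_1+b_2^\tr r_2$ is maximized over the system at one of these vectors.
For each player $i$, define from the bottom up
\[
\val_i(q)=b_i(q)+\sum_{h:\ q\text{ leads to }h}\val_i(h),
\qquad
\val_i(h)=\max_a\val_i(ha).
\]
Let $\rho(ha)=\val_i(h)-\val_i(ha)\ge0$.
Every information set has an action with $\rho=0$.
Substituting for $b_i(q)$ and using \eqref{eq:c3} gives
\[
b_i^\tr r_i=\val_i(q_\emptyset)-\sum_{ha\in Q_i}\rho(ha)\,r_i(ha).
\]
By \eqref{eq:c4}, the linear function is therefore at most
\[
\Psi(\psi)=b_0^\tr\psi+\sum_{i=1,2}\Big(\val_i(q_\emptyset)-\sum_{ha\in Q_i}\rho(ha)\sum_{x\in h}\psi(\chi(x,a))\Big).
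\]

Constraints \eqref{eq:c1}--\eqref{eq:c2} describe a single perfectly informed decision maker.
By backward induction, $\Psi$ is maximized over them at a $0/1$ vector $\psi^*$.
Let $p$ copy the action of $\psi^*$ at each information set that meets its support, and select an action with $\rho=0$ at every other information set.
This is well defined by the first paragraph, and $\psi_p=\psi^*$.
Moreover, \eqref{eq:c4} is tight for $p$ whenever $\rho(ha)>0$.
So $p$ attains the upper bound $\Psi(\psi^*)$.
\end{pf}

\begin{theorem}\label{th:tree}
In a two-player tree with public chance and $S$ nodes, the problem of finding a welfare-maximizing NFCCE is an LP with $O(S)$ variables, constraints, and nonzero coefficients.
An exact optimal NFCCE can be recovered from its solution in polynomial time.
\end{theorem}

\begin{pf}
Let $U_i(q_i,q_{-i})$ be the sum of $\pi(\ell)u_i(\ell)$ over the leaves with these two sequences.
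The matrix $U_i$ has at most $|L|$ nonzero entries.
Let $(\psi,r_1,r_2)$ be the average of $(\psi_p,r_{p_1},r_{p_2})$ under a distribution $\sigma$.
Player $i$ earns $\sum_\ell\pi(\ell)u_i(\ell)\psi(\ell)$ by obeying, and $r_{p_i'}^\tr U_ir_{-i}$ by switching to $p_i'$.
By \eqref{eq:dual}, $\sigma$ is an NFCCE exactly when there are $v_1,v_2$ with
\[
F_i^\tr v_i\ge U_ir_{-i},
\qquad
f_i^\tr v_i\le\sum_\ell\pi(\ell)u_i(\ell)\psi(\ell)
\qquad(i=1,2).
\]
Add these constraints to the system of Lemma~\ref{lem:linear}, and maximize $\sum_\ell\pi(\ell)(u_1(\ell)+u_2(\ell))\psi(\ell)$.
Decomposing the optimal $(\psi,r_1,r_2)$ in the polytope of Lemma~\ref{lem:linear} yields the equilibrium.
\end{pf}

For comparison, the LPs of \citet{fbs} and \citet{fs} have one variable per relevant pair.
A centipede game already has $\Theta(S^2)$ such pairs.

\section{Complexity of an Optimal NFCCE in Folded Games}

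We now turn to the main result.
We first derive an exact recursion over the states, and then show how to approximate it with few points per state.

\subsection{Problem Formulation}

An \emph{agent} is a player together with one of her types.
Let $A$ be the set of agents, let $A_i$ be the agents of player $i$, and let $m=|A|$.
We identify a type profile $\theta$ with its set of $n$ agents.

A \emph{profile from $s$} assigns to each agent a plan for the game that starts at $s$.
Since leaves are observed, such a profile $p$ consists of a \emph{stage profile} $p^0$ and, for each $\ell\in L_s$, a profile $p^\ell$ from $s(\ell)$.
There is one empty profile from $\bot$.
Let $C(p^0,\ell)\subseteq A$ be the set of agents whose stage plan plays to $\ell$.

We track the set $B$ of agents whose recommended plans agree with the public history.
It starts at $A$ and becomes $B\cap C(p^0,\ell)$ after a stage.
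Call $B$ a \emph{mode} if $B\cap A_i=\emptyset$ for at most one player $i$.
Only modes occur when at most one player deviates.
Let $\Modes$ be the set of modes and let $\beta=|\Modes|$.
Every superset of a mode is a mode, and $m<\beta\le2^m$.
If every player has one type, then $\beta=n+1$.

A \emph{configuration} at $s$ is a family $\mu=(\mu_B)_{B\in\Modes}$ of nonnegative measures on the profiles from $s$.
Its \emph{mass vector} $y\in\mathbb{R}_{\ge0}^{\Modes}$ lists their total masses.
We write $e_B$ for the unit vector of mode $B$.

We attach a score to $\mu$ for each index $j\in\{0,\dots,n\}\cup A$.
\begin{itemize}
\item For $j=k\in\{0,\dots,n\}$, all agents in $\theta$ follow $p$.
Set $c_j=-u_k$ and $\omega_j(B,\theta)=\omega(\theta)\,\mathbf 1[\theta\subseteq B]$.
\item For $j=\alpha\in A_i$, agent $\alpha$ follows a plan $\tau$ and the other agents in $\theta$ follow $p$.
Set $c_j=u_i$ and $\omega_j(B,\theta)=\omega(\theta)\,\mathbf 1[\alpha\in\theta,\ \theta\setminus\{\alpha\}\subseteq B]$.
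\end{itemize}
Let $R_j(\tau,p,\theta)$ be the expected sum of $c_j$ from $s$ onward under this behavior.
The plan $\tau$ is ignored in the first case, and only type profiles containing $\alpha$ matter in the second.
Define
\begin{gather*}
z_j(\mu)=\max_\tau\sum_{B,\theta,p}\omega_j(B,\theta)\,\mu_B(p)\,R_j(\tau,p,\theta),\\
w_j(y)=\sum_{B,\theta}y_B\,\omega_j(B,\theta),
\qquad
\bar c_j(\ell,y)=\sum_{B,\theta}y_B\,\omega_j(B,\theta)\,c_j(\ell,\theta).
\end{gather*}
Each $z_j$ is a maximum of linear functions of $\mu$, so it is subadditive and positively homogeneous.
Also $w_j(y)\le\|y\|_1$.
If $\mu'\le\mu$ has mass vector $y'$, then $|R_j|\le T$ gives
\begin{equation}\label{eq:lip}
|z_j(\mu)-z_j(\mu')|\le T\,w_j(y-y'),
\qquad
|z_j(\mu)|\le T\,w_j(y).
\end{equation}

A configuration at $s_0$ with mass vector $e_A$ is simply a distribution $\sigma=\mu_A$.
Its value is $-z_0(\mu)$, and player $i$ earns $-z_i(\mu)$ by obeying.
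A deviating player chooses a plan separately for each of her types.
Hence $\sigma$ is a $\kappa$-NFCCE exactly when
\begin{equation}\label{eq:ic}
z_i(\mu)+\sum_{\alpha\in A_i}z_\alpha(\mu)\le\kappa\qquad(i=1,\dots,n).
\end{equation}

The \emph{stage polytope} $\Xi_s$ is the convex hull, over stage profiles $p^0$, of the vectors $(\mathbf 1[C(p^0,\ell)=C])_{\ell\in L_s,\,C\in\Modes}$.
A configuration $\mu$ at $s$ defines points $\xi_B\in y_B\Xi_s$ by
\[
\xi_B(\ell,C)=\mu_B\{p:C(p^0,\ell)=C\}.
\]
It also defines a configuration $\mu^\ell$ at each $s(\ell)$ by
\[
\mu^\ell_{B'}(p')=\sum_{B\in\Modes}\mu_B\{p:\ B\cap C(p^0,\ell)=B',\ p^\ell=p'\}.
\]
The mass vector of $\mu^\ell$ is given by
\begin{equation}\label{eq:mass}
y^\ell_{B'}=\sum_{B,C\in\Modes:\ B\cap C=B'}\xi_B(\ell,C),
\end{equation}
and it satisfies $\|y^\ell\|_1\le\|y\|_1$.

For $j\in A_i$, let $X_j\subseteq\{0,1\}^{L_s}$ contain, for each stage plan of player $i$, the indicator of the leaves it plays to.
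For $j\in\{0,\dots,n\}$, let $X_j$ contain only the all-ones vector.

\begin{lemma}\label{lem:rec}
For every configuration $\mu$ at a state $s$ and every index $j$,
\begin{gather}
z_j(\mu)=\max_{r\in X_j}\sum_{\ell\in L_s}\pi(\ell)r(\ell)\big[\bar c_j(\ell,y^\ell)+z_j(\mu^\ell)\big],\label{eq:rec}\\
\sum_{\ell\in L_s}\pi(\ell)r(\ell)\,w_j(y^\ell)=w_j(y)\qquad\text{for all } r\in X_j.\label{eq:cons}
\end{gather}
\end{lemma}

\begin{pf}
Split $\tau$ into a stage plan and continuations $\tau^\ell$.
Let $r\in X_j$ be the indicator of that stage plan if $j\in A$, and the all-ones vector otherwise.
Fix $B$, $\theta$, and $p$, and let $I(\ell)$ indicate that all $n$ stage plans in use play to $\ell$.
Then $\sum_\ell\pi(\ell)I(\ell)=1$, and
\[
R_j(\tau,p,\theta)=\sum_\ell\pi(\ell)I(\ell)\big[c_j(\ell,\theta)+R_j(\tau^\ell,p^\ell,\theta)\big].
\]
In both cases of the definition of $\omega_j$, we have
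\[
\omega_j(B,\theta)\,I(\ell)=r(\ell)\,\omega_j\big(B\cap C(p^0,\ell),\theta\big),
\]
and the right-hand side vanishes unless $B\cap C(p^0,\ell)$ is a mode.

Multiply the expression for $R_j$ by $\omega_j(B,\theta)\mu_B(p)$, and sum over $B,\theta,p$.
The result is
\[
\sum_\ell\pi(\ell)r(\ell)\Big[\bar c_j(\ell,y^\ell)+\sum_{B',\theta,p'}\omega_j(B',\theta)\mu^\ell_{B'}(p')R_j(\tau^\ell,p',\theta)\Big].
\]
The continuations $\tau^\ell$ can be optimized independently, which proves \eqref{eq:rec}.
Applying the same summation to $\sum_\ell\pi(\ell)I(\ell)=1$ proves \eqref{eq:cons}.
\end{pf}

The restriction to classes (A) and (B) enters only through the next lemma.

\begin{lemma}\label{lem:stage}
In classes (A) and (B), a linear system whose solution set maps linearly onto $\Xi_s$ can be built in time $|\Gamma|^{O(m)}$.
Any rational solution can be converted, in time polynomial in its encoding and in the system, into a distribution over stage profiles that induces the same point of $\Xi_s$.
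\end{lemma}

\begin{pf}
In class (B) there are at most $|\Gamma|^m$ stage profiles, and we use one probability variable for each.

In class (A) the modes are $\{1,2\}$, $\{1\}$, and $\{2\}$.
For a stage profile $(p_1,p_2)$, the coordinate $(\ell,\{1,2\})$ equals $r_{p_1}(q_1^\ell)r_{p_2}(q_2^\ell)$.
The coordinate $(\ell,\{i\})$ equals $r_{p_i}(q_i^\ell)$ minus this product.
With public chance, $\Xi_s$ is thus a linear image of the polytope of Lemma~\ref{lem:linear}.
In a triangle-free stage it is a linear image of the polytope of \citet{fs}, because $(q_1^\ell,q_2^\ell)$, $(q_1^\ell,q_\emptyset)$, and $(q_\emptyset,q_2^\ell)$ are relevant.
In both cases we decompose the solution and read the two plans off each vertex.
\end{pf}

\subsection{Efficient Algorithm}

For each state we build a finite set $G_s$ of pairs $(y,z)$, called \emph{generators}.
A generator certifies that some configuration with mass vector $y$ has scores at most $z$.
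We start from $G_\bot=\{(e_B,0):B\in\Modes\}$.

Suppose that the successors of $s$ have been processed.
Let $K_s$ be the set of pairs $(y,z)$ for which there are $\xi_B\in y_B\Xi_s$ and $(y^\ell,z^\ell)\in\cone(G_{s(\ell)})$ that satisfy \eqref{eq:mass} and
\begin{equation}\label{eq:K}
z_j\ge\max_{r\in X_j}\sum_{\ell\in L_s}\pi(\ell)r(\ell)\big[\bar c_j(\ell,y^\ell)+z_j^\ell\big]
\qquad\text{for all } j.
\end{equation}
By Lemma~\ref{lem:stage} and \eqref{eq:dual}, testing whether a given pair lies in $K_s$ is an LP feasibility problem.

We keep only the points of $K_s$ that lie on a grid, which has to be chosen with care.
An error proportional to $\|y\|_1$ could be multiplied by the number of leaves at every stage.
By \eqref{eq:cons}, an error in $z_j$ proportional to $w_j(y)$ is not amplified at all.
Since $w_j(y)$ can be arbitrarily small, we add an exponentially small floor to it.

The \emph{height} of a state is the largest number of stages in a play from it, and $\bot$ has height $0$.
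For $0\le d\le T$, let
\[
W_j^d(y)=w_j(y)+\Lambda^{d-T}\|y\|_1 .
\]
On nonnegative vectors, $W_j^d$ is linear, nondecreasing in $d$, and lies between $\Lambda^{-T}\|y\|_1$ and $2\|y\|_1$.
For any configuration and $d\ge1$, equation \eqref{eq:cons} and the bound $\|y^\ell\|_1\le\|y\|_1$ give
\begin{equation}\label{eq:scale}
\sum_{\ell\in L_s}\pi(\ell)r(\ell)\,W_j^{d-1}(y^\ell)\le W_j^d(y)\qquad(r\in X_j).
\end{equation}

Given $\epsilon\in(0,1]$, set
\[
M=\big\lceil14(m+1)T^2/\epsilon\big\rceil,
\qquad \delta=1/M,
\qquad \eta=\delta\Lambda^{-T}/(2\beta).
\]
Let $k_0$ be the least integer with $(1-\delta)^{k_0}\le\eta$, and let
\[
Y=\{0\}\cup\{(1-\delta)^k:0\le k\le k_0\}.
\]
A \emph{candidate} of height $d$ is a pair $(y,z)$ with $y\in Y^{\Modes}$ and $z_j=k_j\delta T\,W_j^d(y)$ for integers $-M\le k_j\le2M$.

\begin{algorithm}[h]
\caption{\texttt{Folded-NFCCE}$(\Gamma,\kappa,\epsilon)$}\label{alg}
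\begin{algorithmic}[1]
\For{each state $s$, in order of increasing height}
\State $G_s\gets$ the candidates of that height that lie in $K_s$
\State store an LP solution certifying each element of $G_s$
\EndFor
\State minimize $z_0$ subject to $(e_A,z)\in\cone(G_{s_0})$ and $z_i+\sum_{\alpha\in A_i}z_\alpha\le\kappa+\epsilon$ for $i=1,\dots,n$\label{line:root}
\State \textbf{return} the optimal solution and the stored certificates
\end{algorithmic}
\end{algorithm}

We first show that the grid loses little.

\begin{lemma}\label{lem:complete}
Let $\mu$ be a configuration with mass vector $y$ at $s$, and let $d$ be the height of $s$.
There is $(y,z)\in\cone(G_s)$ with $z_j\le z_j(\mu)+7d\delta T\,W_j^d(y)$ for all $j$.
\end{lemma}

\begin{pf}
We use induction on $d$. The claim is immediate at $\bot$.
Let $d\ge1$, write $W_j=W_j^d$, and put $E=7(d-1)\delta T$.
The choice of $M$ gives $E\le T$.

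First consider a configuration $\mu'$ at $s$ whose mass vector $y'$ lies in $Y^{\Modes}$.
Apply the induction hypothesis to each $(\mu')^\ell$.
By \eqref{eq:rec} and \eqref{eq:scale}, the pair with masses $y'$ and scores $z_j(\mu')+E\,W_j(y')$ lies in $K_s$.
By \eqref{eq:lip}, its $j$-th score is between $-TW_j(y')$ and $2TW_j(y')$.
Increasing the scores preserves membership in $K_s$.
Rounding them up therefore gives a generator $(y',z')\in G_s$ with
\begin{equation}\label{eq:grid}
z'_j\le z_j(\mu')+(E+\delta T)W_j(y'),
\qquad
z'_j\le2TW_j(y').
\end{equation}
Since $e_B\in Y^{\Modes}$, this shows in particular that for every mode $B$ there is a generator $(e_B,z^B)$ with $z_j^B\le2TW_j(e_B)$.

Now consider $\mu$. The case $y=0$ is trivial, so by homogeneity assume $\|y\|_1=1$.
Round each $y_B$ down to an element $y'_B$ of $Y$.
Then $0\le y_B-y'_B\le\delta y_B+\eta$, and so
\[
W_j(y-y')\le\delta W_j(y)+2\beta\eta\le2\delta W_j(y).
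\]
Scale each $\mu_B$ down to mass $y'_B$, call the result $\mu'$, and take the generator $(y',z')$ from \eqref{eq:grid}.
Restore the missing mass by setting
\[
(y,z)=(y',z')+\sum_{B\in\Modes}(y_B-y'_B)\,(e_B,z^B)\in\cone(G_s).
\]
By \eqref{eq:lip} and \eqref{eq:grid},
\begin{align*}
z_j&\le z_j(\mu)+TW_j(y-y')+(E+\delta T)W_j(y')+2TW_j(y-y')\\
&\le z_j(\mu)+(E+7\delta T)W_j(y),
\end{align*}
which is the claimed bound.
\end{pf}

Next we turn the certificates into recommendations.
Generators of different states are regarded as distinct.
By Lemma~\ref{lem:stage}, the certificate of $g=(y,z)\in G_s$ provides, for each mode with $y_B>0$, a distribution $\sigma_{g,B}$ over stage profiles that induces $\xi_B/y_B$.
It also provides coefficients $\lambda_{g,\ell,g'}\ge0$ with $(y^\ell,z^\ell)=\sum_{g'}\lambda_{g,\ell,g'}\,g'$.
Before play, the mediator draws a \emph{table} with the following independent entries:
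\begin{itemize}
\item for each $(g,B)$ with $y_B>0$, a stage profile drawn from $\sigma_{g,B}$;
\item for each $(g,\ell,B')$ with $y^\ell_{B'}>0$, a generator $g'=(y',z')\in G_{s(\ell)}$, drawn with probability $\lambda_{g,\ell,g'}\,y'_{B'}/y^\ell_{B'}$.
\end{itemize}

Given the table, each pair $(g,B)$ with $y_B>0$ determines a profile from $s$ as follows.
Its stage profile $p^0$ is the entry for $(g,B)$.
After a leaf $\ell$, let $B'=B\cap C(p^0,\ell)$.
If $B'$ is a mode, then $y^\ell_{B'}>0$ by \eqref{eq:mass}.
In that case the continuation is the profile determined by $(g',B')$, where $g'$ is the entry for $(g,\ell,B')$.
Otherwise, every agent takes the first available action from then on.

Let $\mu^g_B$ be $y_B$ times the law of this random profile, with $\mu_B^g=0$ if $y_B=0$.
At $\bot$, the profile is the empty one.

\begin{lemma}\label{lem:sound}
For every generator $g=(y,z)$, the configuration $\mu^g$ has mass vector $y$ and satisfies $z_j(\mu^g)\le z_j$ for all $j$.
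\end{lemma}

\begin{pf}
The masses are correct by definition.
For the scores we use induction on the height, the claim being clear at $\bot$.

The stage profiles of $\mu^g$ induce the points $\xi_B$ of the certificate.
Hence the mass that enters mode $B'$ after $\ell$ is $y^\ell_{B'}$.
The entry for $(g,\ell,B')$ is independent of the stage profile.
Since the state graph is acyclic, both are independent of all entries used from $s(\ell)$ onward.
Thus mass $\lambda_{g,\ell,g'}\,y'_{B'}$ continues with the law of the profile determined by $(g',B')$.
In other words,
\[
(\mu^g)^\ell=\sum_{g'}\lambda_{g,\ell,g'}\,\mu^{g'}.
\]
Subadditivity, homogeneity, and the induction hypothesis give $z_j((\mu^g)^\ell)\le z_j^\ell$.
The claim now follows from \eqref{eq:rec} and \eqref{eq:K}.
\end{pf}

We can now state the main result.
The encodings of $\kappa$ and $\epsilon$ are counted in $|\Gamma|$.

\begin{theorem}\label{th:main}
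Let $\Gamma$ be a folded game of class (A) or (B), let $\epsilon\in(0,1]$, and let $\kappa$ be such that a $\kappa$-NFCCE exists, for instance $\kappa=0$.
In time $(|\Gamma|/\epsilon)^{O(\beta)}$, one can compute a description of a $(\kappa+\epsilon)$-NFCCE of value at least $\OPT_\kappa-\epsilon$, together with a number in $[\OPT_\kappa-\epsilon,\ \OPT_{\kappa+\epsilon}]$.
The same bound holds for the expected time to sample a recommendation, for its length, and for the time to read off an action.

The bound is polynomial in $|\Gamma|$ and $1/\epsilon$ in class (A), where $\beta=3$, and in class (B) when the numbers of players and types are fixed.
\end{theorem}

\begin{pf}
Run Algorithm~\ref{alg}.
Apply Lemma~\ref{lem:complete} at $s_0$ to an optimal $\kappa$-NFCCE.
Since $W_j^T(e_A)\le2$, each score increases by at most $14\delta T^2\le\epsilon/(m+1)$.
Each constraint in \eqref{eq:ic} involves at most $m+1$ scores.
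So the LP in Line~\ref{line:root} is feasible, and its optimum satisfies $-z_0\ge\OPT_\kappa-\epsilon$.

Write the optimal solution as $(e_A,z)=\sum_g\lambda_g\,g$, and let $\mu=\sum_g\lambda_g\mu^g$.
By Lemma~\ref{lem:sound} and subadditivity, $\mu$ has mass vector $e_A$ and scores at most $z$.
By \eqref{eq:ic}, $\sigma=\mu_A$ is a $(\kappa+\epsilon)$-NFCCE of value at least $-z_0$.
In particular, $-z_0$ lies in the stated interval.

To sample from $\sigma$, draw $g=(y^g,z^g)$ with probability $\lambda_gy^g_A$, and independently draw the table.
The message to a player who has agreed to obey consists of $g$ and the table.
She finds her actions by following the table from $(g,A)$ along the public history.
This requires no type other than her own.

Each state has at most $(k_0+2)^\beta(3M+1)^{n+1+m}$ candidates, where $k_0=O(M\log(1/\eta))$ is polynomial in $|\Gamma|/\epsilon$.
Each coordinate of a candidate has bit length polynomial in $|\Gamma|/\epsilon$.
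The LPs involve only candidates and input data, so bit lengths do not grow from one state to the next.
Since $n\le m<\beta$, the total time and the size of the table are $(|\Gamma|/\epsilon)^{O(\beta)}$.
\end{pf}

The freedom to choose $\kappa$ has two consequences.

\begin{corollary}
Consider games of class (A) or (B) with $\beta$ fixed.
\begin{enumerate}
\item Given $\zeta\in(0,1]$ such that a $(-\zeta)$-NFCCE exists, an \emph{exact} NFCCE of value at least $\OPT_0-\epsilon$ can be computed in time polynomial in $|\Gamma|$, $1/\epsilon$, and $1/\zeta$.
\item Suppose that the state graph may have cycles and that rewards are discounted by $\gamma\in(0,1)$ per stage.
An $\epsilon$-NFCCE whose value is at least that of every NFCCE minus $\epsilon$ can be computed in time polynomial in $|\Gamma|$, $1/\epsilon$, and $1/(1-\gamma)$.
\end{enumerate}
\end{corollary}

\begin{pf}
For the first claim, let $\epsilon'=\epsilon\zeta/(3T)$.
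Mix an optimal NFCCE with a $(-\zeta)$-NFCCE, giving the latter weight $\epsilon'/\zeta$.
This shows that $\OPT_{-\epsilon'}\ge\OPT_0-2T\epsilon'/\zeta$.
Apply Theorem~\ref{th:main} with $\kappa=-\epsilon'$ and error $\epsilon'$.

For the second claim, let $\epsilon'=\epsilon/5$ and take the least $T$ with $\gamma^T/(1-\gamma)\le\epsilon'$.
Index the states by time and stop after $T$ stages.
Every total reward changes by at most $\epsilon'$.
Each NFCCE of the original game therefore induces a $2\epsilon'$-NFCCE of the truncated game.
Apply Theorem~\ref{th:main} with $\kappa=2\epsilon'$ and error $\epsilon'$, and extend the plans arbitrarily.
The result is a $5\epsilon'$-NFCCE that loses at most $3\epsilon'$ in value.
\end{pf}

\subsection{Negative Results}

Let \textsf{NFCCE-APX} be the problem of computing a number in $[\OPT_0-\epsilon,\ \OPT_\epsilon]$ when the objective is social welfare.
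The exact optimum $\OPT_0$ is always a valid answer.
We show that the exact theorem of \citet{ccg} does not carry over to folded games, and that $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$ in Theorem~\ref{th:main}, unless $\#\mathsf{P}$ functions are computable in polynomial time.

\begin{theorem}\label{th:sharp}
With $\epsilon$ given in binary, \textsf{NFCCE-APX} is $\#\mathsf{P}$-hard under polynomial-time Turing reductions.
This holds for two players, without chance or private types, when every stage is a $6\times6$ simultaneous-move game.
\end{theorem}

\begin{pf}
\citet{tv} prove that it is $\#\mathsf{P}$-hard to compute the total variation distance between two product distributions $\Phi_1,\Phi_2$ on $\{0,1\}^T$, given their rational means $\phi_{i,t}$.
Equivalently, it is hard to compute the overlap
\[
\Omega=\sum_{b\in\{0,1\}^T}\min\{\Phi_1(b),\Phi_2(b)\}.
\]
This number is a multiple of $1/\Delta$, where $\Delta$ is the product of the denominators of the means.
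Moving each mean by at most $1/(8T\Delta)$ changes $\Omega$ by at most $1/(4\Delta)$, so the original overlap can be recovered by rounding.
We may thus assume that all means lie in $(0,1)$, and we let $\Delta$ refer to such an instance.
Then $\Omega\ge1/\Delta$.

Keeping $\Delta$ fixed, append $\lceil\log_2\Delta\rceil$ fair bits to both distributions, and let $T$ be the new length.
The overlap is unchanged, and every string now has probability at most $1/\Delta\le\Omega$.
Let $\nu>0$ be the least probability of a string under either distribution.
Set $K=2^{T+4}T\Delta/\nu$ and $\epsilon=1/(2\Delta)$.
Both numbers can be computed in polynomial time.

\emph{The game.}
The states are $1,\dots,T$.
At state $t$, each player $i$ picks a bit $x_i$ and a bet $a_i\in\{-1,0,1\}$, and receives
\[
K\big[a_i(x_{-i}-\phi_{-i,t})-a_{-i}(x_i-\phi_{i,t})\big].
\]
The stage \emph{succeeds} if $x_1=x_2$ and $a_1=a_2=0$.
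Play moves to the next state after a success and ends otherwise.
A success at state $T$ pays each player a bonus of $1$.
The bets are zero-sum, so the welfare is twice the probability of the bonus.
Dividing all rewards and $\epsilon$ by $2K+1$ puts the rewards in $[-1,1]$.
We analyze the game before this scaling.

\emph{Lower bound.}
Draw strings $b^1\sim\Phi_1$ and $b^2\sim\Phi_2$ from a maximal coupling, so that they coincide with probability $\Omega$.
Recommend that player $i$ play the bits of $b^i$ and never bet.
Each player earns $\Omega$.
A deviator faces independent bits with the prescribed means, so her bets have mean zero.
A fixed plan obtains the bonus against at most one string of the opponent, hence with probability at most $\Omega$.
The distribution is therefore an NFCCE, and $\OPT_0\ge2\Omega$.

\emph{Upper bound.}
Let $\sigma$ be an $\epsilon$-NFCCE, and let $D_i$ be the best deviation payoff of player $i$.
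Then $D_1+D_2\le2+2\epsilon\le4$.
Identify each history of successes with its bit string $b$, and write $\Phi_i(b)$ for the probability of this prefix.
Let $g_i(b)$ be the probability that the recommended plan of player $i$ plays to $b$.
For $|b|=t-1<T$, define
\[
d_i(b)=\mathbb{E}_\sigma\big[\mathbf 1[p_i\text{ plays to }b]\,(x_i-\phi_{i,t})\big],
\]
where $x_i$ is the bit that $p_i$ selects at $b$.

The opponent of $i$ can draw her own bits independently from $\Phi_{-i}$ and bet only at $b$, according to the sign of $d_i(b)$.
The bets against her then have mean zero, and the bonus is nonnegative.
Hence
\[
D_{-i}\ge K\,\Phi_{-i}(b)\,|d_i(b)|\ge K\nu\,|d_i(b)|.
\]
In particular $D_1,D_2\ge0$, and so $|d_i(b)|\le4/(K\nu)$.
We also have
\[
g_i(b1)\le\phi_{i,t}\,g_i(b)+d_i(b),
\qquad
g_i(b0)\le(1-\phi_{i,t})\,g_i(b)-d_i(b).
\]
By induction on $|b|$, it follows that $g_i(b)\le\Phi_i(b)+4|b|/(K\nu)$.
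The probability of the bonus is therefore at most
\[
\sum_{b\in\{0,1\}^T}\min\{g_1(b),g_2(b)\}\le\Omega+\frac{2^{T+2}T}{K\nu}=\Omega+\frac1{4\Delta}.
\]

Thus every valid answer is within $1/(2\Delta)$ of $2\Omega$.
Since $2\Omega$ is a multiple of $2/\Delta$, rounding recovers $\Omega$.
\end{pf}

The numbers of players and types must also be bounded.
The first reduction below uses quitting gadgets, which are familiar from Nash equilibria of games on graphs~\citep{uw}.
The second adapts the construction of \citet{vsf}.

\begin{theorem}\label{th:np}
With $1/\epsilon$ given in unary, \textsf{NFCCE-APX} is \textsf{NP}-hard in class (B) in each of the following cases:
(i) the number of players is unbounded, and there is no chance and no private type;
(ii) there are two players and the number of types is unbounded.
\end{theorem}

\begin{pf}
Take a CNF formula with $v$ variables and $c$ clauses.
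In both games, every stage is a single move.

(i) There is a chooser, and one player for each literal.
For each variable in turn, the chooser declares one of its literals false.
The player of that literal either continues or quits, and quitting ends the game with no rewards.
Then, for each clause, the chooser picks one of its literals, whose player pays her $1$.
A final stage gives the chooser a reward of $1$.
The welfare is the probability that nobody quits.

If the formula is satisfiable, let the chooser follow a satisfying assignment and pick true literals, and let everybody continue.
The chooser and the false literals get their largest possible payoffs, and the true literals never move.
This is a Nash equilibrium, so $\OPT_0=1$.

Otherwise, in every play without a quit, some literal is declared false and later picked.
By planning to quit, the player of a literal gains at least the probability that this happens to her.
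Summing over the $2v$ literals gives $\OPT_\epsilon\le2v\epsilon$.
The choice $\epsilon=1/(8v)$ separates the two cases.

(ii) The type of Player~1 is a uniformly random clause.
She announces a variable, and Player~2 then announces a truth value for it.
Both earn $1/2$ if this value satisfies the clause, and $0$ otherwise.
A plan of Player~2 is an assignment.
If the formula is satisfiable, some profile gives both players their largest payoff, so $\OPT_0=1$.
Otherwise every profile has welfare at most $1-1/c$.
The choice $\epsilon=1/(3c)$ separates the two cases.
\end{pf}

\section{Discussion}

For two-player trees with public chance, an optimal NFCCE is the solution of an LP of linear size.
For folded games of classes (A) and (B) with fixed numbers of players and types, it can be approximated in polynomial time without building the tree, while the exact optimum is $\#\mathsf{P}$-hard.

Three questions remain.
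Our polynomial has high degree, and a practical method would need to create generators on demand instead of enumerating a grid.
We obtain exact incentive constraints only when some equilibrium satisfies them with a margin, and we do not know whether this assumption can be dropped.
Finally, the recursion relies on the leaf of each stage becoming public, so it does not cover games in which actions stay hidden across many stages.

\end{document}
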